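\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{cum}}}
\newcommand{\Ph}{\widehat P}
\newcommand{\Pb}{\overline P}
\newcommand{\be}{\bm\epsilon}
\newcommand{\hbe}{\widehat{\bm\epsilon}}
\newcommand{\hq}{\widehat{\bm q}}
\newcommand{\hp}{\widehat{\bm p}}
\newcommand{\hmm}{\widehat{\bm m}}
\newcommand{\hg}{\widehat g}

\title{Sharp Efficiency Conditions for Longitudinal Win Probabilities\\ with Many Ordinal Categories and Many Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal outcomes can have many levels and can be recorded at many visits. Liu, Kudela, Gamalo, and Kundu proved that cross-fitted augmented inverse-probability weighting (AIPW) and multinomial targeted estimation (TMLE) are efficient for a trajectory of win probabilities when the numbers $K$ of categories and $T$ of visits are fixed. We let both grow with the sample size $n$. Write $a$ and $b$ for the propensity and outcome errors and $r=\{\log(eT)/n\}^{1/2}$. For every $K$, AIPW and a range-preserving version of it have the efficient expansion simultaneously at all visits if $(a+r)(b+r)=o(n^{-1/2})$. For $b\ge r$ and $K\ge3$, a matching minimax bound shows that no estimator can weaken this condition. Weighted summaries are efficiently estimable without any restriction on $K$ or $T$. Multinomial TMLE does not share these properties. It has an additional error of exact worst-case order $aK/n$, so that, in the range $K\log K=o(n)$, its efficiency guarantee survives if and only if $K=O(\sqrt n)$. We introduce a closed-form update of the ordinal cutpoints that solves the same influence-function equations and returns valid distributions. Under a moment condition on the fitted probabilities, it attains the sharp condition for every $K$.
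\end{abstract}

\noindent\textbf{Keywords:} Causal inference; longitudinal ordinal outcomes; minimax lower bound; targeted learning; win probability.

\section{Introduction}

The course of an illness is often recorded on a fine ordered scale. Days free of organ support, symptom scores, and rankings that break ties by a second outcome all produce many categories, some of which no participant in a given arm may occupy. Electronic records also make frequent assessment routine. A win probability is well suited to such data, because it uses only the order of the categories. Merging categories or discarding visits would simplify the analysis, but it would change the estimand. We therefore ask how fine the scale and how dense the follow-up can be before efficient estimation, adjusted for confounding, becomes impossible.

Three lines of research bear on this question. The first concerns doubly robust estimation by AIPW and TMLE \citep{robins1994,vdl2006}, its cross-fitted forms \citep{zheng2010,chernozhukov2018}, and its application to Mann--Whitney parameters \citep{diaz2016,mao2018}. The second concerns many targets at once. \citet{belloni2017} treat continua of parameters, and \citet{quintas2022} and \citet{du2024} give sufficient conditions for one-step inference on exponentially many outcomes. \citet{rytgaard2021} target an entire curve by following a universal least favorable path. \citet{westling2020} show that isotonic correction of a distribution function is asymptotically negligible under Lipschitz and strict monotonicity conditions. The third line shows that the product of the nuisance errors cannot be avoided when only the sizes of those errors are known \citep{balakrishnan2023,jin2025}. These lower bounds concern the estimation error of one scalar. They do not say when a simultaneous efficient expansion exists.

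The closest work is that of \citet{liu2026}. Their Theorem~1 gives double-robust consistency and efficiency of AIPW and of a joint multinomial TMLE, with fold-specific or pooled targeting, for a win-probability trajectory. It fixes $K$ and $T$. For TMLE it also requires every fitted category probability to exceed a fixed $\delta>0$, which forces $K\le1/\delta$.

We strengthen that theorem in four ways. First, we prove a finite-sample remainder bound whose constants involve neither $K$ nor $T$. Second, we construct a closed-form targeted estimator that obeys this bound without a probability floor. Third, we determine the minimax size of the remainder over all estimators, which makes the resulting efficiency condition necessary as well as sufficient. Fourth, we find the number of categories at which multinomial TMLE loses its guarantee, and we compute its bias in an example. For AIPW with fixed $K$, our upper bound has the form familiar from the many-outcome literature above. To our knowledge, the targeting step, the lower bound in $T$, and the threshold in $K$ are new.

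Section~\ref{sec:target} sets up the problem, and Section~\ref{sec:est} gives the estimators and the main theorem. Section~\ref{sec:limits} shows what cannot be improved. Sections~\ref{sec:inf} and~\ref{sec:disc} cover inference and limitations. All proofs are in the appendices.

\section{Target estimands and identification}\label{sec:target}

We observe $n$ independent copies of $O=\{X,A,Y(1),\ldots,Y(T)\}\sim P_0$, with baseline covariates $X$, treatment $A\in\{0,1\}$, and outcomes $Y(t)\in\{1,\ldots,K\}$. All of $K\ge2$, $T$, and $P_0$ may depend on $n$. Let $W$ have entries $w_{kl}=I(k>l)+\frac12I(k=l)$. For potential outcomes of two independent participants $i$ and $j$, the targets are
\[
\psi_t=\mathbb E\{w_{Y_i^1(t),Y_j^0(t)}\},\qquad \Psi_\omega=\sum_{t=1}^T\omega_t\psi_t,
\]
where the deterministic weights $\omega_t\ge0$ sum to one. Put $\pi_a(x)=P_0(A=a\mid X=x)$ and $\pi=\pi_1$.

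\begin{assumption}[Identification]\label{as:id}
For every $t$, $Y(t)=Y^A(t)$ and $\{Y^0(t),Y^1(t)\}\perp A\mid X$. For a fixed $c\in(0,1/2)$, $c\le\pi\le1-c$.
\end{assumption}

Let $\bm q_{at}(x)$ have coordinates $q_{at}(k\mid x)=P_0\{Y(t)=k\mid A=a,X=x\}$, with cumulative sums $Q_{at}(k\mid x)$, and let $\bm p_{at}=P_0\bm q_{at}(X)$. Then $\psi_t=\bm p_{1t}^\top W\bm p_{0t}$ \citep[Proposition~1]{liu2026}.

The norm suited to this bilinear form is $\cn{\bm u}=\max_k|\sum_{l\le k}u_l|$. Each coordinate of $W\bm v$ is the average of two cumulative sums of $\bm v$, and $W+W^\top=\bm1\bm1^\top$. Hence
\begin{equation}\label{eq:W}
|\bm u^\top W\bm v|\le\|\bm u\|_1\cn{\bm v},\qquad
\bm u^\top W\bm v=-\bm v^\top W\bm u\quad\text{if }\bm1^\top\bm u=0.
\end{equation}

\section{Estimation}\label{sec:est}

\subsection{Efficient influence functions}

Let $\bm z_t$ be the indicator vector of $Y(t)$, and let $g_a=I(A=a)/\pi_a(X)$. Define
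\[
\bm m_{at}=\bm q_{at}(X)+g_a\{\bm z_t-\bm q_{at}(X)\}.
\]
The efficient influence functions (EIFs) of $\bm p_{at}$, $\psi_t$, and $\Psi_\omega$ are \citep[Section~3.1]{liu2026}
\begin{equation}\label{eq:eif}
\bm\varphi_{at}=\bm m_{at}-\bm p_{at},\qquad
\phi_t=\bm\varphi_{1t}^\top W\bm p_{0t}+\bm p_{1t}^\top W\bm\varphi_{0t},\qquad
\phi_\omega=\sum_t\omega_t\phi_t.
\end{equation}
We call an estimator efficient if its error equals the sample mean $P_n$ of the EIF up to $o_p(n^{-1/2})$.

\subsection{EIF-based estimators}

\begin{assumption}[Cross-fitting]\label{as:cf}
Participants are divided, independently of the data, into a fixed number $V\ge2$ of folds with sizes $n_v\ge n/(2V)$. The fits $\widehat\pi^{(-v)}$ and $\hq_{at}^{(-v)}$ use no data from fold $v$. They satisfy $c\le\widehat\pi^{(-v)}\le1-c$, and $\hq_{at}^{(-v)}(x)$ is a probability vector.
\end{assumption}

Write $\lambda_v=n_v/n$ and $P_v$ for the average over fold $v$. Let $\hg_a^{\,v}$ and $\hmm_{at}^v$ be $g_a$ and $\bm m_{at}$ evaluated at the fits for that fold. Each method below produces marginals $\hp_{at}$, from which we form $\widehat\psi_t=\hp_{1t}^\top W\hp_{0t}$ and $\widehat\Psi_\omega=\sum_t\omega_t\widehat\psi_t$.

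\subsubsection{AIPW}

The AIPW marginal is $\hp_{at}=\sum_v\lambda_vP_v\hmm_{at}^v$. Its cumulative sums $\widehat F(k)$ start at $\widehat F(0)=0$ and end at $\widehat F(K)=1$, but need not increase. The estimator AIPW-M replaces them by the usual monotone envelope $\min\{1,\max_{0\le j\le k}\widehat F(j)\}$, which is a distribution function.

\subsubsection{Joint multinomial TMLE}

\citet{liu2026} use the fluctuation
\begin{equation}\label{eq:mult}
q^{\be}(k\mid x)\propto\widehat q_{at}^{(-v)}(k\mid x)\exp\{\epsilon_k/\widehat\pi_a^{(-v)}(x)\}.
\end{equation}
They fit $\be$ by maximum likelihood in arm $a$, either within each fold (TMLE) or jointly over folds (TMLE-P), and average the updated probabilities over all participants.

\subsubsection{Cutpoint TMLE}

The fluctuation \eqref{eq:mult} makes no use of the order of the categories. We instead move the boundaries between them. Extend $\widehat Q_{at}^{(-v)}(s\mid x)$ to $s\in[0,K]$ by linear interpolation. Set $s_0=0$ and $s_K=K$. For $0<k<K$, let $s_k$ be the smallest solution of
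\begin{equation}\label{eq:cut}
P_v\{\hg_a^{\,v}\,\widehat Q_{at}^{(-v)}(s_k\mid X)\}=P_v\{\hg_a^{\,v}\,I(Y(t)\le k)\},
\end{equation}
and define
\[
\widehat Q_{at}^{*,v}(k\mid x)=\widehat Q_{at}^{(-v)}(s_k\mid x),\qquad
\hp_{at}=\sum_v\lambda_vP_v\hq_{at}^{*,v}(X).
\]
We call this estimator TMLE-C. Its pooled version, TMLE-CP, uses common cutpoints that solve the $\lambda_v$-weighted sum of \eqref{eq:cut} over folds.

As a function of $s_k$, the left side of \eqref{eq:cut} is continuous, piecewise linear, and nondecreasing from $0$ to $P_v\hg_a^{\,v}$. So the cutpoints always exist, are ordered, and are found by linear interpolation in $O(nK)$ operations. The updated fit is a conditional distribution, and it solves all $K$ equations $P_v[\hg_a^{\,v}\{\bm z_t-\hq_{at}^{*,v}(X)\}]=\bm0$, or their pooled version, even if most categories are empty. It is a targeted minimum loss estimator, since $s_k$ minimizes the convex function
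\[
s\mapsto P_v\Bigl[\hg_a^{\,v}\Bigl\{\int_0^s\widehat Q_{at}^{(-v)}(u\mid X)\,du-sI(Y(t)\le k)\Bigr\}\Bigr].
\]
The update is an inverse-weighted form of the quantile mapping used to correct weather forecasts \citep{panofsky1968}.

\subsection{Consistency and efficiency}

With $\|\cdot\|_2$ the $L_2(P_0)$ norm, define
\[
a_{n,v}=\|\widehat\pi^{(-v)}-\pi\|_2,\qquad
b_{n,v}=\max_{a,t,k}\|\widehat Q_{at}^{(-v)}(k\mid\cdot)-Q_{at}(k\mid\cdot)\|_2,
\]
and $a_n=\sum_v\lambda_va_{n,v}$, $b_n=\sum_v\lambda_vb_{n,v}$. For fixed $K$, $b_{n,v}$ is equivalent to the category-wise error of \citet{liu2026}. Put $r_n=\{\log(eT)/n\}^{1/2}$, $\eta(s)=s\log(e+1/s)$, and
\[
\Pi_n(r)=\begin{cases}
(a_n+r)(b_n+r)&\text{for TMLE-CP and TMLE-P},\\
\sum_v\lambda_v(a_{n,v}+r)(b_{n,v}+r)&\text{for the other methods}.
\end{cases}
\]
Set $\Lambda_n=1$ for AIPW and AIPW-M. For the cutpoint estimators, set
\[
\Lambda_n=\max_{v,a,t,k}\frac{\|\widehat q_{at}^{(-v)}(k\mid\cdot)\|_2}{P_0\widehat q_{at}^{(-v)}(k\mid X)},\qquad 0/0=1.
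\]
The remainder at visit $t$, for both the win probability and the marginals, is
\[
R_t=|\widehat\psi_t-\psi_t-P_n\phi_t|+\sum_{a=0}^1\cn{\hp_{at}-\bm p_{at}-P_n\bm\varphi_{at}}.
\]

\begin{theorem}[Consistency and efficiency for arbitrary $K$]\label{th:main}
Under Assumptions~\ref{as:id} and~\ref{as:cf}, the following hold for AIPW, AIPW-M, TMLE-C, and TMLE-CP.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Finite-sample bound.} There is a constant $C$, depending only on $c$ and $V$, such that for every $t$ and $\tau\ge1$, with probability at least $1-Ce^{-\tau}$,
\[
R_t\le C\Lambda_n\{\Pi_n(r)+n^{-1/2}\eta(a_n+b_n+r)\},\qquad r=(\tau/n)^{1/2}.
\]
\item \textbf{Consistency.} If $\Pi_n(0)=o_p(1)$, then $\widehat\Psi_\omega-\Psi_\omega=o_p(1)$. If also $\log T=o(n)$, then $\max_t|\widehat\psi_t-\psi_t|=o_p(1)$. No condition on $\Lambda_n$ is needed.
\item \textbf{Efficiency of summaries.} If $\Lambda_n=O_p(1)$, $a_n+b_n=o_p(1)$, and $\Pi_n(0)=o_p(n^{-1/2})$, then $\sum_t\omega_tR_t=o_p(n^{-1/2})$. Thus $\widehat\Psi_\omega$ is efficient for arbitrary sequences $K$ and $T$.
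\item \textbf{Simultaneous efficiency.} If $\Lambda_n=O_p(1)$ and
\begin{equation}\label{eq:cond}
\Pi_n(r_n)=o_p(n^{-1/2}),
\end{equation}
then $\max_{t\le T}R_t=o_p(n^{-1/2})$, for an arbitrary sequence $K$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Condition \eqref{eq:cond} is the conjunction of
\[
\Pi_n(0)=o_p(n^{-1/2}),\qquad (a_n+b_n)^2\log(eT)=o_p(1),\qquad\log T=o(\sqrt n).
\]
For fixed $T$, these reduce to the rate conditions of \citet{liu2026}.

The condition on $\Lambda_n$ allows categories to be arbitrarily rare. Since $\widehat q^{\,2}\le\widehat q$, we have $\Lambda_n\le(\min P_0\widehat q)^{-1/2}$. So for fixed $K$, $T$, and $P_0$ with positive marginals, the condition follows from $b_n=o_p(1)$ and no floor is needed. For a proportional-odds fit $\widehat Q(k\mid x)=\operatorname{expit}\{\theta_k-f(x)\}$, the logistic log density is $1$-Lipschitz, so $\widehat q(k\mid x)$ lies within a factor $e^{|f(x)|}$ of its value at $f=0$. The ratio defining $\Lambda_n$ is then at most $P_0e^{2|f|}$, whatever the number and position of the $\theta_k$. AIPW-M gives valid marginals with no such condition.

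\section{Limits of efficient estimation}\label{sec:limits}

\subsection{The minimax remainder}

We use the structure-agnostic formulation of \citet{balakrishnan2023}, in which the fits are given and only their accuracy is known. Let $K\ge3$ and $\bm u=(\frac13,\frac13,\frac13,0,\ldots,0)^\top$. Let $\mathcal M(\bar a,\bar b)$ contain the laws with $X$ uniform on $[0,1]$ and $\frac14\le\pi\le\frac34$ for which the fits $\widehat\pi=\frac12$ and $\hq_{at}=\bm u$ have errors at most $\bar a$ and $\bar b$. Let $\mathcal M_0$ contain all laws with constant $X$ and $\pi=\frac12$. For any estimator $\widetilde{\bm\psi}$, put
\[
L(P)=\max_{t\le T}|\widetilde\psi_t-\psi_t(P)-P_n\phi_t(\cdot,P)|.
\]

\begin{theorem}[Optimality]\label{th:lower}
Let $0\le\bar a\le1$ and $r_n\le\bar b\le1$. For a universal $\kappa>0$, every estimator satisfies
\begin{enumerate}[label=(\roman*)]
\item $\sup_{P\in\mathcal M(\bar a,\bar b)}P^n\{L(P)\ge\kappa(\bar a+r_n)(\bar b+r_n)\}\ge\kappa$;
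\item $\sup_{P\in\mathcal M_0}P^n\{L(P)\ge\kappa r_n^2\}\ge\kappa$.
\end{enumerate}
Conversely, AIPW with the given fits has $L(P)=O_p\{(\bar a+r_n)(\bar b+r_n)\}$ uniformly over $K$, $T$, and $P\in\mathcal M(\bar a,\bar b)$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. An estimator that is simultaneously efficient, uniformly over $\mathcal M(\bar a,\bar b)$, therefore exists if and only if $(\bar a+r_n)(\bar b+r_n)=o(n^{-1/2})$. For example, with $\bar a=n^{-2/5}$ and $\bar b=n^{-1/5}$, the boundary lies at $\log T\asymp n^{2/5}$. The restriction $\bar b\ge r_n$ excludes only outcome fits that beat the parametric rate for $T$ visits. Part (ii) shows that $\log T=o(\sqrt n)$ is needed even in a randomized trial without covariates. That obstruction comes from the curvature of the win probability, which is absent when $K=2$.

\subsection{Multinomial targeting with many categories}

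To study \eqref{eq:mult} as $K$ grows, we rescale the probability floor and the outcome error by $K$. Let
\[
b^{\mathrm{rel}}_{n,v}=K\max_{a,t,k}\|\widehat q_{at}^{(-v)}(k\mid\cdot)-q_{at}(k\mid\cdot)\|_2\ \ge\ b_{n,v}.
\]

\begin{assumption}[Balanced categories]\label{as:bal}
$T$ is fixed and $K\log K=o(n)$. For a fixed $\delta>0$, all $K\widehat q_{at}^{(-v)}(k\mid x)$ and all $Kp_{at,k}$ lie in $[\delta,1/\delta]$. The conditions $a_n+b_n=o_p(1)$ and $\Pi_n(0)=o_p(n^{-1/2})$ hold with $b^{\mathrm{rel}}_{n,v}$ in place of $b_{n,v}$.
\end{assumption}

\begin{theorem}[Threshold for multinomial TMLE]\label{th:mult}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions~\ref{as:id}--\ref{as:bal}, TMLE and TMLE-P exist with probability tending to one, and
\[
\max_tR_t=O_p(a_nK/n)+o_p(n^{-1/2}).
\]
\item Let $K\to\infty$ with $K\log K=o(n)$, and let $0\le\bar a_n\to0$. There are laws and fits satisfying these assumptions, with $T=1$, exact outcome fits, and $a_{n,v}=\bar a_n$ for large $n$, such that
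\[
\widehat\psi_1-\psi_1-P_n\phi_1=-\frac{\nu\,\bar a_nK}{16n}\{1+o_p(1)\}+o_p(n^{-1/2}),
\]
where $\nu=V$ for TMLE and $\nu=1$ for TMLE-P.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:mult} contains the proof. Part (i) extends the efficiency of both multinomial estimators from fixed $K$ to $K=O(\sqrt n)$. If $K/\sqrt n\to\infty$, even along a subsequence, take $\bar a_n=(\sqrt n/K)^{1/2}$ in part (ii). Neither estimator is then root-$n$ consistent, although the outcome model is exact and the propensity fit is consistent. Pooling divides the bias by $V$ but leaves the threshold unchanged. Assumption~\ref{as:bal} implies $\Lambda_n\le\delta^{-2}$, so the cutpoint estimators remain efficient in the same example.

\section{Inference with many visits}\label{sec:inf}

Let $\widehat\phi_t$ and $\widehat\phi_\omega$ be given by \eqref{eq:eif}, with $\hp_{at}$ and each participant's out-of-fold $\hmm^v_{at}$. Put $\widehat\sigma_t^2=P_n\widehat\phi_t^2$ and $\widehat\sigma_\omega^2=P_n\widehat\phi_\omega^2$, and fix $\alpha\in(0,1)$.

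\begin{proposition}[Intervals and bands]\label{pr:inf}
Under the conditions of Theorem~\ref{th:main}(iii), if $P_0\phi_\omega^2$ is bounded away from zero, the coverage of $\widehat\Psi_\omega\pm z_{1-\alpha/2}\widehat\sigma_\omega/\sqrt n$ tends to $1-\alpha$. Under those of Theorem~\ref{th:main}(iv), if $\min_tP_0\phi_t^2$ is bounded away from zero, then for any fixed $\varepsilon>0$ the band
\[
\widehat\psi_t\pm(1+\varepsilon)\,\widehat\sigma_t\{2\log(2T/\alpha)/n\}^{1/2},\qquad t\le T,
\]
has asymptotic simultaneous coverage at least $1-\alpha$.
\end{proposition}

Appendix~\ref{app:inf} contains the proof. This band has width of order $r_n$, whereas projections of a Wald ellipsoid have width of order $(T/n)^{1/2}$.

\section{Discussion}\label{sec:disc}

Categories and visits affect efficiency differently. The number of categories imposes no statistical limit, although it limits multinomial targeting. The number of visits imposes no limit on a weighted summary, but it limits every estimator of the full trajectory through \eqref{eq:cond}.

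Our results assume strict positivity and complete follow-up, and we have not studied the estimators numerically. Theorem~\ref{th:lower}(i) is a worst-case statement, so additional structure such as smoothness may permit weaker nuisance conditions. We do not know whether an update that solves all $K$ influence-function equations can attain \eqref{eq:cond} with no condition like $\Lambda_n=O_p(1)$.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

In this appendix, constants depend only on $c$ and $V$. The function $\eta$ is increasing, and $\eta(Cs)\le C\eta(s)$ for $C\ge1$. The vectors $\bm m_{at}$, $\hmm^v_{at}$, and $\hp_{at}$ sum to one and have $\ell_1$ norm at most $1+2/c$. In particular $R_t$ is bounded, so part (i) is trivial for $\tau>n$. We take $1\le\tau\le n$ and $r=(\tau/n)^{1/2}$.

\subsection{Concentration inequalities}

We use three published results. In the first two, $Z=\sup_{f\in\mathcal F}|(P_m-P_0)f|$ for a sample of size $m$, where $|f|\le M$ and $\|f\|_2\le\sigma$ on $\mathcal F$.
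\begin{enumerate}[label=(C\arabic*)]
\item If $\mathcal J=\int_0^\sigma\{1+\log N_{[\,]}(u,\mathcal F,L_2)\}^{1/2}du$, then $\mathbb EZ\lesssim\mathcal J/\sqrt m+M\mathcal J^2/(\sigma^2m)$ \citep[Lemma~19.36]{vdv1998}.
\item With probability at least $1-e^{-\tau}$, $Z\lesssim\mathbb EZ+\sigma(\tau/m)^{1/2}+M\tau/m$ \citep{bousquet2002}.
\item If a symmetric kernel $h$ has $P_0h(o,\cdot)=0$ for all $o$, then $|n^{-2}\sum_{i\ne j}h(O_i,O_j)|\lesssim\|h\|_\infty\tau/n$ with probability at least $1-Ce^{-\tau}$ \citep[Proposition~2.3]{arcones1993}.
\end{enumerate}

A \emph{chain} is a family $\{f_s:0\le s\le K\}$ of $[0,1]$-valued functions that is continuous and nondecreasing in $s$. After linear interpolation, $I(Y(t)\le k)$, $Q_{at}(k\mid X)$, and $\widehat Q^{(-v)}_{at}(k\mid X)$ are chains.

\begin{lemma}\label{le:chain}
Let $\mathcal F$ consist of the sums $\sum_{j=1}^4h_jf_j$, where the $h_j$ are fixed, $|h_j|\le1/c$, and each $f_j$ ranges over a fixed chain. With probability at least $1-2e^{-\tau}$, every $f\in\mathcal F$ satisfies
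\[
|(P_v-P_0)f|\lesssim(\|f\|_2+r)r+n^{-1/2}\eta(\|f\|_2+r)\lesssim r.
\]
\end{lemma}

\begin{proof}
Cutting a chain whenever $P_0f_s$ has increased by $u^2$ gives at most $1+u^{-2}$ brackets of $L_2$ size $u$. Thus $\log N_{[\,]}(u,\mathcal F,L_2)\lesssim\log(e+1/u)$. Consider the radii $\sigma_j=2^{-j}(4/c)$, $j\ge0$, that are at least $n^{-1/2}$. By (C1), the expected supremum over $\{f:\|f\|_2\le\sigma_j\}$ is $\lesssim n^{-1/2}\eta(\sigma_j)$. Apply (C2) with $\tau+j$ in place of $\tau$. Since $j\lesssim\log(e+1/\sigma_j)$, the supremum is $\lesssim\sigma_jr+r^2+n^{-1/2}\eta(\sigma_j)$. The failure probabilities sum to at most $2e^{-\tau}$. For each $f$, use the smallest such $\sigma_j\ge\|f\|_2$, which is at most $2(\|f\|_2+r)$.
\end{proof}

\subsection{Proof}

Fix $t$, and suppress $a$, $t$, and $v$ where possible. We apply Lemma~\ref{le:chain} to each fold conditionally on its training sample. Steps 1--4 use a bounded number of events, each of probability at least $1-Ce^{-\tau}$.

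\paragraph{Step 1: AIPW.}
The $k$th cumulative sum of $\hmm^v-\bm m$ is
\begin{equation}\label{eq:diff}
(\hg-g)\{I(Y\le k)-Q(k\mid X)\}+(1-\hg)\{\widehat Q(k\mid X)-Q(k\mid X)\}.
\end{equation}
Its $L_2$ norm is $\lesssim a_{n,v}+b_{n,v}$. Its mean is $P_0\{(1-\pi_a/\widehat\pi_a)(\widehat Q-Q)\}$, which is $O(a_{n,v}b_{n,v})$. Lemma~\ref{le:chain} and summation over folds give
\begin{equation}\label{eq:aipw}
\cn{\hp^{\,\mathrm{AIPW}}-\bm p-P_n\bm\varphi}\lesssim\Pi_n(r)+n^{-1/2}\eta(a_n+b_n+r).
\end{equation}
This holds for either definition of $\Pi_n$, because $b_{n,v}\le2Vb_n$.

\paragraph{Step 2: The monotone envelope.}
Let $d(F)=\max_{j\le k}\{F(j)-F(k)\}$. The envelope differs from $\widehat F$ by at most $d(\widehat F)$. Let $F^\circ$ be the cumulative sums of $P_n\bm m$. Then $d(\widehat F)$ is at most $d(F^\circ)$ plus twice the left side of \eqref{eq:aipw}.

For an interval $S$ of categories, put
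\[
f_S=gI(Y\in S)+(1-g)q(S\mid X),\qquad \bar f_S=gI(Y\in S)+(1+g)q(S\mid X).
\]
The increment of $F^\circ$ over $S$ is $P_nf_S$. We have $|f_S|\le\bar f_S\lesssim1$, $P_0f_S=p(S)$, and $P_0\bar f_S=3p(S)$. Both variances are therefore $O\{p(S)\}$. By Bernstein's inequality, with probability at least $1-2e^{-\tau'}$,
\[
P_nf_S\ge-C\tau'/n,\qquad P_n\bar f_S\lesssim p(S)+\tau'/n.
\]
Divide the categories greedily into at most $2n+1$ consecutive blocks, each a single category or of mass at most $1/n$. Apply these bounds to all unions of consecutive blocks, with $\tau'=\tau+C\log(en)$. Any interval is such a union together with at most two pieces of blocks of mass at most $1/n$. Since $\bar f_S$ increases with $S$, we obtain
\[
d(F^\circ)\lesssim\{\tau+\log(en)\}/n\lesssim r^2+n^{-1/2}\eta(r).
\]
Thus \eqref{eq:aipw} also holds for AIPW-M.

\paragraph{Step 3: The cutpoint update.}
Let $U_k^v=\widehat Q^{(-v)}(s_k\mid X)-\widehat Q^{(-v)}(k\mid X)$. Equation \eqref{eq:cut} reads
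\begin{equation}\label{eq:score}
P_v(\hg U_k^v)=P_v[\hg\{I(Y\le k)-\widehat Q(k\mid X)\}],
\end{equation}
within folds or after pooling. The $k$th cumulative sum of $\hp-\hp^{\,\mathrm{AIPW}}$ is therefore
\begin{equation}\label{eq:gap}
\sum_v\lambda_vP_v\{(1-\hg)U_k^v\}.
\end{equation}
Lemma~\ref{le:chain} is uniform over both arguments of $\widehat Q$, so it applies to the data-dependent $s_k$. It shows that the right side of \eqref{eq:score} is $O(b_{n,v}+r)$ and that $|(P_v-P_0)(\hg U_k^v)|\lesssim r$.

The function $U_k^v$ is nonnegative if $s_k\ge k$ and nonpositive otherwise. Under pooling, this sign is common to all folds. Also $\mathbb E(\hg\mid X)\ge c$ for a fresh observation. No cancellation can occur in the population version of \eqref{eq:score}, and so
\[
P_0|U_k^v|\lesssim b'_v+r,
\]
where $b'_v=b_{n,v}$ for TMLE-C and $b'_v=b_n$ for TMLE-CP. Next, $|U_k^v|$ is a linear combination of the functions $\widehat q(l\mid X)$ with nonnegative constant coefficients. Minkowski's inequality gives
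\[
\|U_k^v\|_2\le\Lambda_nP_0|U_k^v|\lesssim\Lambda_n(b'_v+r).
\]
Finally, $|P_0\{(1-\hg)U_k^v\}|\lesssim a_{n,v}\|U_k^v\|_2$. By Lemma~\ref{le:chain}, the absolute value of \eqref{eq:gap} is $\lesssim\Lambda_n\{\Pi_n(r)+n^{-1/2}\eta(b_n+r)\}$ for all $k$. With \eqref{eq:aipw}, this bounds the marginal part of $R_t$.

We may instead use $\|U_k^v\|_2\le(P_0|U_k^v|)^{1/2}$. This bounds \eqref{eq:gap} by a multiple of $\sum_v\lambda_va_{n,v}(b'_v+r)^{1/2}+r\lesssim\Pi_n(r)^{1/2}$. Lemma~\ref{le:chain} also gives $\cn{P_n\bm\varphi}\lesssim r$. Hence all four methods satisfy, whatever $\Lambda_n$,
\begin{equation}\label{eq:crude}
\cn{\hp_{at}-\bm p_{at}}\lesssim\Pi_n(r)^{1/2}.
\end{equation}

\paragraph{Step 4: The win probability.}
Write $\hp_a=\bm p_a+\bm Z_a+\bm E_a$ with $\bm Z_a=P_n\bm\varphi_a$. Then
\begin{equation}\label{eq:bil}
\widehat\psi-\psi-P_n\phi=\bm Z_1^\top W\bm Z_0+\bm E_1^\top W\hp_0+(P_n\bm m_1)^\top W\bm E_0.
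\end{equation}
By \eqref{eq:W}, the last two terms are $O(\cn{\bm E_1}+\cn{\bm E_0})$. The first is $n^{-2}\sum_{i,j}\bm\varphi_1(O_i)^\top W\bm\varphi_0(O_j)$. Its kernel is bounded by $(2+2/c)^2$ and is centered in each argument. The diagonal contributes $O(1/n)$, and (C3), applied to the symmetrized kernel, bounds the rest by $Cr^2$. This proves (i).

\paragraph{Step 5: Combining visits.}
Suppose that variables $N_t\ge0$ satisfy $\mathbb P\{N_t>C\rho(\tau)\}\le Ce^{-\tau}$ for all $\tau\ge1$. Here $\rho>0$ may be random, does not depend on $t$, and obeys $\rho(s\tau)\le s\rho(\tau)$ for $s\ge1$. Then $\mathbb E\{N_t/\rho(1)\}\lesssim1$. Markov's inequality, and a union bound with $\tau=s\log(eT)$, give
\begin{equation}\label{eq:transfer}
\sum_t\omega_tN_t=O_p\{\rho(1)\},\qquad\max_tN_t=O_p[\rho\{\log(eT)\}].
\end{equation}
The bounds in (i) and \eqref{eq:crude} have this form. Part (ii) follows from \eqref{eq:W} and \eqref{eq:crude}. Parts (iii) and (iv) follow from (i), because $\Pi_n(r)=\Pi_n(0)+(a_n+b_n)r+r^2$ and $\eta(s)\to0$ as $s\to0$. \qed

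\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Put $\theta_t(P)=\psi_t(P)+P_n\phi_t(\cdot,P)$. The constructions use only three categories, so we work in $\mathbb R^3$. With $\bm d=(-1,0,1)^\top$, we have $W\bm u=\frac12\bm1+\frac13\bm d$. Let $P^\circ$ make $X,A,Y(1),\ldots,Y(T)$ independent, with $\pi=\frac12$ and $Y(t)\sim\bm u$. Then
\[
\phi_t(O,P^\circ)=\tfrac23(2A-1)\{Y(t)-2\}.
\]
All laws in Steps 1--3 keep the visits independent given $(X,A)$.

We use random-sign mixtures as in \citet{robins2009} and \citet{jin2025}. Divide $[0,1]$ into $M$ equal cells. For $\xi\in\{-1,1\}^M$, let $S_\xi$ equal $\xi_j$ on the left half of cell $j$ and $-\xi_j$ on the right half. The event $\mathcal D$ that the $X_i$ occupy distinct cells has probability at least $1-n^2/M$, and $M$ may be arbitrarily large. If $\xi$ is uniform, then given the $X_i$ and on $\mathcal D$, the $S_\xi(X_i)$ are independent fair signs.

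\paragraph{Step 1: The term $\bar br_n$.}
Let $\Sigma$ be a sum of $n$ independent signs, each taking both values with probability at least $\frac14$. We claim that, for any real $y$ and $1\le\tau\le n$,
\begin{equation}\label{eq:anti}
\mathbb P\{|\Sigma-y|\ge(n\tau/48)^{1/2}\}\ge e^{-\tau-4}.
\end{equation}
Represent each sign as a mixture that selects a fair sign with probability $\frac12$. With probability at least $\frac12$, the number $N$ of fair signs is at least $n/2$. Condition on their positions and on the other signs. By symmetry, it suffices to bound below the upper tail of their sum. Divide them into $J=\lceil\tau/3\rceil\le N$ groups of size at least $N/(2J)$. By the Paley--Zygmund inequality, $m$ fair signs sum to at least $\sqrt m/2$ with probability at least $3/32>e^{-3}$. So the total is at least $(NJ/8)^{1/2}\ge(n\tau/48)^{1/2}$ with probability at least $e^{-3J}\ge e^{-\tau-3}$. This proves \eqref{eq:anti}.

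Draw independent uniform $\xi^1,\ldots,\xi^T$, and modify $P^\circ$ by setting $\bm q_{1t}=\bm u+(\bar b/6)S_{\xi^t}\bm d$. The resulting law $P$ belongs to $\mathcal M(\bar a,\bar b)$, its marginals remain $\bm u$, and
\[
\theta_t(P)=\theta_t(P^\circ)+\frac{\bar b}{9n}\sum_{i=1}^n(1-2A_i)S_{\xi^t}(X_i).
\]
Condition on the data, which fixes $\widetilde\psi_t$ and $\theta_t(P^\circ)$. On $\mathcal D$, the signs in this display are independent over $(i,t)$, with posterior probabilities in $[\frac14,\frac34]$. Apply \eqref{eq:anti} with $\tau=\log(eT)$. Independently over $t$, we have $|\widetilde\psi_t-\theta_t(P)|\ge\bar br_n/63$ with probability at least $e^{-5}/T$. Hence $L(P)\ge\bar br_n/63$ with conditional probability at least $1-\exp(-e^{-5})$. Averaging over the data shows that a constant lower bound holds for some $P$.

\paragraph{Step 2: The term $\bar a\bar b$.}
If $\bar a\le r_n$, Step 1 proves (i). Suppose that $\bar a>r_n$. Define $P_\xi\in\mathcal M(\bar a,\bar b)$ by modifying $P^\circ$ to
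\[
\pi=\tfrac12+\tfrac14\bar aS_\xi,\qquad\bm q_{11}=\bm u+\frac{\bar bS_\xi}{12\pi}\bm d.
\]
The law of $\{A,Y(1),\ldots,Y(T)\}$ given $X$ is affine in $S_\xi(X)$ and reduces to that under $P^\circ$ at zero. Consequently, the uniform mixture of the $P_\xi^n$ agrees with $(P^\circ)^n$ on $\mathcal D$, and $P_\xi\phi_1(\cdot,P^\circ)=0$. Under $P_\xi$, the difference $G=\theta_1(P_\xi)-\theta_1(P^\circ)$ thus has mean
\[
\mu=\psi_1(P_\xi)-\tfrac12=\frac{\bar b}{18}\int_0^1\frac{S_\xi}{\pi}=-\frac{\bar a\bar b}{18(1-\bar a^2/4)}.
\]
The two influence functions differ pointwise by $O(\bar a+\bar b)$. Since $\bar a,\bar b\ge n^{-1/2}$, we get $\mathbb EG^4\lesssim\mu^4+(\bar a+\bar b)^4/n^2\lesssim\mu^4$. Also $\mathbb EG^2\ge\mu^2$. By Paley--Zygmund, $|G|\ge|\mu|/2$ with probability at least a universal $\kappa'>0$.

On that event, $L(P_\xi)\ge|\mu|/4$ or $L(P^\circ)\ge|\mu|/4$. One of these has mixture probability at least $\kappa'/2$. The second depends on the data alone, so its probabilities under the mixture and under $P^\circ$ differ by at most $n^2/M$. Taking $M$ large proves (i).

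\paragraph{Step 3: The term $r_n^2$.}
Now take $X$ constant. Put $s=r_n/12$ and $\bm d_0=(1,-2,1)^\top$, so that $\bm d^\top W\bm d_0=-1$. Let $P^{(j)}$ modify $P^\circ$ only at visit $j$, with $\bm p_{1j}=\bm u+s\bm d$ and $\bm p_{0j}=\bm u+s\bm d_0$. Then $P^{(j)}\phi_j(\cdot,P^\circ)=s\bm d^\top W\bm u+s\bm u^\top W\bm d_0$. By bilinearity, $G_j=\theta_j(P^{(j)})-\theta_j(P^\circ)$ has mean $-s^2$ under $P^{(j)}$. Its fourth moment is $\lesssim s^8+s^4/n^2\lesssim s^8$. As in Step 2, under the uniform mixture over $j$, one of the events $L(P^{(j)})\ge s^2/4$ and $L(P^\circ)\ge s^2/4$ has probability bounded below.

Under $P^\circ$, the single-observation likelihood ratios have second moments $1+12s^2$ and cross moments $1$. The likelihood ratio of the mixture therefore has second moment at most $1+e^{12ns^2}/T\le1+e<4$. By Cauchy--Schwarz, an event with mixture probability $p$ has probability at least $p^2/4$ under $P^\circ$. This proves (ii).

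\paragraph{Step 4: Attainment.}
With fixed fits, write $\hp_a=\bm p_a+\bm Z_a+\bm B_a$, where now $\bm Z_a=(P_n-P)\hmm_a$ and $\cn{\bm B_a}\lesssim\bar a\bar b$. By \eqref{eq:W},
\[
\widehat\psi_t-\theta_t(P)=(P_n-P)f_t+\bm Z_1^\top W\bm Z_0+O(\bar a\bar b),
\]
where
\begin{equation}\label{eq:ft}
f_t=(\hmm_{1t}-\bm m_{1t})^\top W\bm p_{0t}+\bm p_{1t}^\top W(\hmm_{0t}-\bm m_{0t}).
\end{equation}
This function is a difference of two convex combinations of the functions \eqref{eq:diff}. It is therefore bounded, with $\|f_t\|_2\lesssim\bar a+\bar b$. Bernstein's inequality, (C3), and a union bound give $L(P)=O_p\{\bar a\bar b+(\bar a+\bar b)r_n+r_n^2\}$. \qed

\section{Proof of Theorem~\ref{th:mult}}\label{app:mult}

Constants may now also depend on $\delta$. Fix an arm, a visit, and the set of folds that share $\be$. Let $\Ph$ be the empirical average over these folds, with each participant evaluated at the fits for their fold. Let $\Pb$ be the same weighted average with $P_0$ in place of each $P_v$. Let $\tilde a$ and $\tilde b$ be the maxima of $a_{n,v}$ and $b^{\mathrm{rel}}_{n,v}$ over these folds. Then $\tilde a\lesssim a_n$, $\tilde a+\tilde b=o_p(1)$, and $\tilde a\tilde b=o_p(n^{-1/2})$. Write
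\[
\gamma=1/\widehat\pi_a(X),\qquad\zeta=1-\pi_a\gamma,\qquad\bm D=\Ph\{\hg(\bm z-\hq)\},\qquad|\be|^2=K^{-1}\sum_k\epsilon_k^2.
\]
Note that $\|\zeta\|_2\lesssim\tilde a$. Adding a constant to $\be$ does not change \eqref{eq:mult}, so we impose $\sum_k\epsilon_k=0$.

\paragraph{Step 1: Size of the fluctuation.}
Let $G_k=\Ph(\hg z_k)$. Since $K\log K=o(n)$, Bernstein's inequality gives $G_k=\{1+o_p(1)\}\Pb(\hg z_k)\asymp1/K$ uniformly in $k$. With probability tending to one, every category is thus observed in the arm. The negative log-likelihood is then coercive, and its minimizer $\hbe$ solves $\Ph(\hg q^{\hbe}_k)=G_k$.

If $\epsilon_k\ge\epsilon_l$, then $q_k^{\be}/q_l^{\be}\ge(\widehat q_k/\widehat q_l)e^{\epsilon_k-\epsilon_l}$, because $\gamma\ge1$. Hence $G_k/G_l\ge\delta^2e^{\widehat\epsilon_k-\widehat\epsilon_l}$ for such pairs, and $\|\hbe\|_\infty\le B$ for a constant $B$. On this cube $q_k^{\be}\asymp1/K$. The Hessian form $\Ph\{\hg\gamma\operatorname{Var}_{\bm q^{\be}}(\bm y)\}$ is therefore $\gtrsim|\bm y|^2$ whenever $\sum_ky_k=0$. The gradient at zero is $-\bm D$, so
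\[
|\hbe|^2\lesssim\hbe^\top\bm D\le|\hbe|\Bigl(K\sum_kD_k^2\Bigr)^{1/2}.
\]
The population part of $D_k$ is $O(\tilde b/K)$, and each fold contributes a centered part with conditional variance $O\{1/(Kn)\}$. Thus
\begin{equation}\label{eq:eps}
|\hbe|^2=O_p(\tilde b^2+K/n).
\end{equation}

\paragraph{Step 2: An empirical-process bound free of $K$.}
Call a uniformly bounded class \emph{regular} if its Rademacher average on any $m$ points is $O(m^{-1/2})$, with constants free of $K$ and $n$. Standard examples are threshold indicators, bounded families that are Lipschitz in a bounded parameter of fixed dimension, and classes $\{\langle f,\Phi(\cdot)\rangle:\|f\|\le C\}$ with $\Phi$ bounded and Hilbert-valued. Averages of regular classes with common constants are regular. For $L$-Lipschitz functions $h_i$ and independent fair signs, \citet{maurer2016} proves that
\[
\mathbb E\sup_{\bm f}\sum_i\xi_ih_i\{\bm f(o_i)\}\le\sqrt2L\,\mathbb E\sup_{\bm f}\sum_{i,j}\xi_{ij}f_j(o_i).
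\]
So a bounded Lipschitz function of a fixed number of regular classes is regular. By symmetrization and bounded differences, a regular class has $\mathbb E\sup|(P_v-P_0)f|^2\lesssim1/n$.

Let $u\in\{1,\hg\}$. For $\|\bm h\|_\infty\le1$,
\[
u\,\bm h^\top(\bm q^{\be}-\hq)=\int_0^1\frac1K\sum_j\epsilon_jF_j(s\be,\bm h)\,ds,\qquad
F_j(\be,\bm h)=u\gamma Kq_j^{\be}(h_j-\bm h^\top\bm q^{\be}).
\]
Put $N_k=K\widehat q_ke^{\gamma\epsilon_k}\asymp1$. Then $F_j$ is a bounded Lipschitz function of $N_j$, $h_jN_j$, $K^{-1}\sum_kN_k$, and $K^{-1}\sum_kh_kN_k$. Given the training sample, each of these four ranges over a regular class as $\be$ and $\bm h$ range over their cubes. Thus $S_j=\sup_{\be,\bm h}|(\Ph-\Pb)F_j|$ has $\mathbb ES_j^2\lesssim1/n$. Cauchy--Schwarz over $j$ gives
\begin{equation}\label{eq:ep}
\|(\Ph-\Pb)\{u(\bm q^{\hbe}-\hq)\}\|_1\le|\hbe|\Bigl(K^{-1}\sum_jS_j^2\Bigr)^{1/2}=O_p(n^{-1/2}|\hbe|).
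\end{equation}

\paragraph{Step 3: Comparison with AIPW.}
By the score equations, the targeted and AIPW marginals on these folds differ by $\bm\Delta=\Ph\{(1-\hg)(\bm q^{\hbe}-\hq)\}$. Let $\Omega=\operatorname{diag}(\hq)-\hq\hq^\top$. The second derivative of $s\mapsto\bm q^{s\be}$ has $\ell_1$ norm at most $2\gamma^2\operatorname{Var}_{\bm q^{s\be}}(\be)$, so $\|\bm q^{\be}-\hq-\gamma\Omega\be\|_1\lesssim|\be|^2$. Define $H=\Pb(\pi_a\gamma^2\Omega)$ and $J=\Pb(\zeta\gamma\Omega)$. Since $\bm D=\Ph\{\hg(\bm q^{\hbe}-\hq)\}$, \eqref{eq:ep} yields
\begin{equation}\label{eq:lin}
\|\bm D-H\hbe\|_1=O_p(|\hbe|^2+n^{-1/2}|\hbe|),\qquad
\|\bm\Delta-J\hbe\|_1=O_p(\tilde a|\hbe|^2+n^{-1/2}|\hbe|).
\end{equation}
Both matrices are symmetric with zero row sums, and $-H_{kl}\asymp K^{-2}$ for $k\ne l$.

For a threshold vector $h_k=I(k\le k_0)$, let $\bm y$ solve $H\bm y=J\bm h$ with $\sum_ky_k=0$. At a largest coordinate of $\bm y$,
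\[
\tilde a/K\gtrsim(J\bm h)_k=\sum_{l\ne k}|H_{kl}|(y_k-y_l)\gtrsim y_k/K.
\]
The same argument applies to $-\bm y$, so $\|\bm y\|_\infty\lesssim\tilde a$. As $\bm h^\top J\hbe=\bm y^\top H\hbe$, \eqref{eq:lin} gives, uniformly in $k_0$,
\begin{equation}\label{eq:hD}
\bm h^\top\bm\Delta=\bm y^\top\bm D+O_p(\tilde a|\hbe|^2+n^{-1/2}|\hbe|).
\end{equation}

Under pooling, $\bm y$ depends on every fold, so we approximate it within a deterministic class. Assume $\tilde a>0$, since otherwise $\bm y=\bm0$. Row $k$ of $H\bm y=J\bm h$ states that
\[
y_k=\frac{h_k\Pb(f_1K\widehat q_k)+\Pb(f_2K\widehat q_k)}{\Pb(f_3K\widehat q_k)},
\]
where $f_1=\zeta\gamma$, $f_3=\pi_a\gamma^2$, and $f_2=f_3\,\bm y^\top\hq-f_1\,\bm h^\top\hq$. Here $\|f_1\|_2+\|f_2\|_2\lesssim\tilde a$ and $f_3\asymp1$. Define $\widetilde y_k$ by replacing the three displayed factors $K\widehat q_k$ with $Kq_k$. Both denominators are of order one, so $\|\bm y-\widetilde{\bm y}\|_\infty\lesssim\tilde a\tilde b$.

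The deterministic quantity $\max_k\|Kq_k\|_2\le1/\delta+\tilde b$ is bounded for large $n$. Hence the class $\{k\mapsto P_0(fKq_k):\|f\|_2\le C\}$ is regular. It follows that $k\mapsto\widetilde y_k/\tilde a$ belongs to a deterministic regular class $\mathcal Y$, for all $k_0$ at once. In each fold,
\[
\sup_{y\in\mathcal Y}\Bigl|(P_v-P_0)\Bigl[\hg\Bigl\{y(Y)-\sum_ky(k)\widehat q_k\Bigr\}\Bigr]\Bigr|=O_p(n^{-1/2}).
\]
For the second term in braces, this follows by drawing an auxiliary category from $\hq(X)$ and applying Jensen's inequality. Also $\|\bm D\|_1\lesssim1$, and the population part of $\bm D$ has $\ell_1$ norm $O(\tilde b)$. Therefore $\max_{k_0}|\bm y^\top\bm D|=O_p(\tilde a\tilde b+\tilde an^{-1/2})$. By \eqref{eq:eps} and \eqref{eq:hD},
\begin{equation}\label{eq:Delta}
\cn{\bm\Delta}=O_p(a_nK/n)+o_p(n^{-1/2}).
\end{equation}
Theorem~\ref{th:main} for AIPW and the identity \eqref{eq:bil} now prove (i).

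\paragraph{Step 4: The exact bias.}
Let $X$ be uniform on $\{1,2\}$, with $\pi(x)=x/3$, $\widehat\pi=\pi+\bar a_n$, and $c=\frac14$. Let $Y$ be independent of $(X,A)$, with $q_k$ proportional to $1$ for $k\le K/2$ and to $3$ otherwise. Take $\hq=\bm q$. The assumptions hold for large $n$ with $\delta=\frac13$.

In this step put $\bm h=W\bm q-\frac12\bm1$, so that $\bm h^\top\bm q=0$. The averages of $W\bm q$ over the two halves of the scale tend to $\frac18$ and $\frac58$. Hence $\sum_kh_k=-K/8+o(K)$. In either arm, the two values of $\gamma$ tend to $3$ and $\frac32$. Thus
\[
\Ph(\hg\gamma)\to\tfrac94,\qquad P_0\hg^2\to\tfrac94,\qquad\Ph(\hg\gamma^2)\to\tfrac{45}8
\]
in probability. Let $m$ be the size of the targeting sample.

Renormalize so that $\bm q^\top\hbe=0$. By \eqref{eq:eps}, $|\hbe|^2=O_p(K/n)$. Because $\hq$ is constant in $x$, the ratio argument of Step 1 gives $e^{\widehat\epsilon_k-\widehat\epsilon_l}\le(G_k/q_k)/(G_l/q_l)$ when $\widehat\epsilon_k\ge\widehat\epsilon_l$. So $\|\hbe\|_\infty=o_p(1)$. Insert $q_k^{\be}/q_k=1+\gamma\epsilon_k+O(\epsilon_k^2+|\be|^2)$ into the score equations. This shows that $\hbe$ differs from $(4D_k/(9q_k))_k$ by $o_p(|\hbe|)$ in the norm $|\cdot|$.

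The vector $\bm D$ is a mean of $m$ independent centered vectors. The quadratic form $\sum_kh_kD_k^2/q_k$ has mean $m^{-1}P_0\hg^2\sum_kh_k$. Its kernel is $O\{1+KI(Y=Y')\}$, so its variance is $O(K^2/m^3+K/m^2)=o(K^2/m^2)$. Therefore
\[
e_2:=\frac12\sum_kh_kq_k\widehat\epsilon_k^2=-\frac K{36m}\{1+o_p(1)\}.
\]
With $e_1=\sum_kh_kq_k\widehat\epsilon_k$, a second-order expansion gives
\[
\bm h^\top\bm q^{\hbe}=\gamma e_1+\gamma^2e_2+o_p(K/n).
\]
The score equations imply $\Ph(\hg\,\bm h^\top\bm q^{\hbe})=\bm h^\top\bm D=O_p(n^{-1/2})$. Hence $e_1=-\frac52e_2+O_p(n^{-1/2})+o_p(K/n)$.

In arm $a$, $\Ph\{(1-\hg)I(X=x)\}=(2a-1)\bar a_n\gamma(x)/2+O_p(n^{-1/2})$. The average of $\gamma^3-\frac52\gamma^2$ over $\gamma\in\{3,\frac32\}$ is $\frac98$. Consequently,
\[
\bm h^\top\bm\Delta_a=-(2a-1)\frac{\bar a_nK}{32m}+o_p(\bar a_nK/n+n^{-1/2}).
\]
For TMLE-P, $m=n$. For TMLE, averaging over folds replaces $1/m$ by $\sum_v\lambda_v/n_v=V/n$.

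Both the targeted and the AIPW marginals are within $O_p\{(K/n)^{1/2}\}=o_p(1)$ of $\bm q$ in $\ell_1$. By \eqref{eq:W} and \eqref{eq:Delta}, with $\bm\Delta_a$ now denoting the difference over all folds,
\[
\widehat\psi_1-\widehat\psi_1^{\mathrm{AIPW}}=\bm h^\top\bm\Delta_1-\bm h^\top\bm\Delta_0+o_p(\bar a_nK/n+n^{-1/2}).
\]
AIPW is efficient here by Theorem~\ref{th:main}, which proves (ii). \qed

\section{Proof of Proposition~\ref{pr:inf}}\label{app:inf}

In fold $v$, \eqref{eq:W} gives $\widehat\phi_t-\phi_t=f_t+O(\sum_a\cn{\hp_{at}-\bm p_{at}})$ pointwise, with $f_t$ as in \eqref{eq:ft}. Given the training sample, $f_t$ is bounded and $\|f_t\|_2\lesssim a_{n,v}+b_{n,v}$. By Bernstein's inequality and \eqref{eq:crude}, with probability at least $1-Ce^{-\tau}$,
\[
\{P_n(\widehat\phi_t-\phi_t)^2\}^{1/2}\lesssim a_n+b_n+r,\qquad|(P_n-P_0)\phi_t^2|\lesssim r.
\]
Apply \eqref{eq:transfer} and Minkowski's inequality. In the first case we obtain $\widehat\sigma_\omega^2-P_0\phi_\omega^2=o_p(1)$. Since $\phi_\omega$ is uniformly bounded, Lindeberg's theorem and Theorem~\ref{th:main}(iii) give the interval.

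In the second case we obtain $\max_t|\widehat\sigma_t^2-P_0\phi_t^2|=o_p(1)$. Put $\tau=\log(2T/\alpha)=o(n)$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$,
\[
|P_n\phi_t|\le(2\tau P_0\phi_t^2/n)^{1/2}+C\tau/n\quad\text{for all }t.
\]
With probability tending to one, the factor $1+\varepsilon$ absorbs $C\tau/n$, the error in $\widehat\sigma_t$, and $\max_tR_t=o_p(n^{-1/2})$. \qed

\end{document}
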